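# Complete Modular Verification of Almost-Sure Termination for Nested Loops with One Accumulator and Polynomial Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Huang, Fu, Chatterjee and Goharshady showed that the probabilistic variant rule is unsound for nested loops. They restored soundness by demanding bounded differences and a strict expected decrease at every statement. We ask exactly when the changes of a variant and the lengths of the inner loops force almost-sure termination.

We record this information in a *skeleton*. This is a loop with guard $x\ge0$ whose body nests increments of $x$, non-deterministic branches, branches with constant probabilities, and inner loops. Increments and inner loop bounds are polynomials in one parameter $n$, and inner loops may also have no known bound. The body does not test $x$.

When each outer iteration increments $n$, we prove that almost-sure termination from all initial values is decidable in polynomial time, for polynomials given as coefficient lists. The same holds when $n$ is multiplied by an integer constant, provided that the body cannot increase $x$ in expectation. The algorithm rests on a compositional proof system that is sound and complete for these skeletons. It gives the strongest modular rule that uses only such a skeleton.

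## 1 Introduction

***Probabilistic programs and termination.*** A probabilistic program is almost-surely (a.s.) terminating if it halts with probability 1, however its non-determinism is resolved. The property is undecidable in general [19]. Automated methods therefore search for certificates of a restricted shape, and a failed search usually says nothing about the program.

***Modular approaches.*** A modular proof treats nested loops from the inside out. Once the body of a loop is known to terminate, one picks a variant and examines how each part of the body changes it. Ferrer Fioriti and Hermanns [2] proposed such a rule, the FHV-rule, which compares expected values. Huang et al. [1] refuted it and introduced descent supermartingales (DSMs) as a sound replacement. They left the search for other modular rules open.

***The gap.*** Consider the loop

> **while** $x\ge 0$ **do** (add a fair $\pm1$ to $x$, at most $n^k$ times); $x:=x-1$; $n:=n+1$ **od**.

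The FHV-rule accepts it for every $k\ge 1$, while $x$ violates the strict decrease condition of DSMs for every $k\ge1$. We will see that it is a.s. terminating exactly when $k\le2$. If "at most" is replaced by "exactly", it is a.s. terminating for every $k\ge1$, and this remains true if $x-1$ is then replaced by $x+1$. An exact rule must therefore account for drift, variance, loop bounds and the ability to stop early, at all nesting depths.

***Our contributions.*** We study *skeletons*, defined in Section 2.2. They have one accumulator that is tested only by the outer guard, constant branching probabilities, and increments and loop bounds that are polynomial in a parameter $n$. Our results cover all skeletons with update $n:=n+1$. They also cover those with update $n:=bn$ whose body cannot increase the accumulator in expectation.

1. First, we give a compositional proof system that summarizes each way of running a subprogram by one polynomial and two exponents. It defines *drift witnesses* and *gamble witnesses*, and each witness yields a scheduler that diverges with positive probability.
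2. Second, we prove that a skeleton without a witness is a.s. terminating under all schedulers that finish each iteration. This is the main technical result. It needs neither bounded differences nor strict decrease. For $n:=n+1$, it does not even need the variant to be a supermartingale.
3. Third, we decide the existence of a witness in polynomial time.
4. Finally, we obtain a modular rule for general programs that is optimal among rules that see only the skeleton.

## 2 Preliminaries

We write $\vee$ for maximum and put $\deg 0=-\infty$. For $f,g\in\mathbb Q[n]$, we write $f\succ g$ if $f-g$ has a positive leading coefficient, and $f\succeq g$ if $f\succ g$ or $f=g$. The polynomial $f^+$ is $f$ if $f\succ0$, and $0$ otherwise.

### 2.1 Stochastic Processes and Martingales

We use optional stopping, the Borel–Cantelli lemma, Kolmogorov's maximal inequality and the following standard facts [18].

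- *Ville's inequality.* A non-negative supermartingale $V$ satisfies $\mathbb P(\exists i: V_i\ge1)\le\mathbb E V_0$.
- *Wald's identities.* Let $S_i$ be the partial sums of i.i.d. variables with mean $0$ and variance $v$, and let $\tau$ be a bounded stopping time. Then $\mathbb ES_\tau=0$ and $\mathbb ES_\tau^2=v\,\mathbb E\tau$.
- *Kolmogorov's strong law.* If the $X_i$ are independent and centered, $0<b_i\uparrow\infty$ and $\sum_i\mathrm{Var}(X_i)/b_i^2<\infty$, then $(X_1+\dots+X_i)/b_i\to0$ a.s.
- *Lévy's zero–one law.* If $E\in\sigma(\bigcup_i\mathcal F_i)$ for a filtration $(\mathcal F_i)$, then $\mathbb P(E\mid\mathcal F_i)\to\mathbf 1_E$ a.s.

***Certainty equivalents.*** For a bounded random variable $X$ and a *scale* $K>0$, let
$$a_K(X)=-K\log\mathbb E\,e^{-X/K},\qquad u_K(X)=K\log\mathbb E\,e^{X/K}.$$
These are the risk-averse and risk-seeking values of risk-sensitive control [17]. Both are additive over independent sums, and $a_K(X)\le\mathbb EX\le u_K(X)$. The value $a_K(X)$ is continuous and non-decreasing in $K$.

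### 2.2 Syntax

*Bodies* are generated by
$$Q::=\ x:=x+f\ \mid\ Q;Q\ \mid\ Q\oplus_pQ\ \mid\ Q\,\square\,Q\ \mid\ Q^g\ \mid\ Q^*,$$
where $f,g\in\mathbb Z[n]$, $g\succ1$, and $p\in(0,1)$ is rational.

- $Q_1\oplus_pQ_2$ runs $Q_1$ with probability $p$, and otherwise runs $Q_2$.
- $Q_1\,\square\,Q_2$ is a non-deterministic branch.
- $Q^g$ runs $g(n)\vee0$ rounds of $Q$.
- $Q^*$, a *star loop*, is **while** $\star$ **do** $Q$ **od**.

We write **skip** for $x:=x+0$ and $Q^{\le g}$ for $(Q\,\square\,\mathbf{skip})^g$. An occurrence of a subterm is a *node*. A *skeleton* with body $P$ is a program
$$\mathbf{while}\ x\ge0\ \mathbf{do}\ P;\ n:=\mathrm{next}(n)\ \mathbf{od}.$$
It is *additive* if $\mathrm{next}(n)=n+1$, and *multiplicative* if $\mathrm{next}(n)=bn$ for an integer $b\ge2$. We set $\iota=1$ in the first case and $\iota=0$ in the second. Polynomials are given as lists of coefficients, and numbers are written in binary.

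### 2.3 Semantics

We use the Markov decision process semantics of [1]. A scheduler resolves the *choices*, which occur at $\square$ and at star loops. It may use the whole history and private randomness. It is *admissible* if every execution of $P$ ends a.s. This restricts only the star loops, and it expresses the modular assumption that the body has already been proved terminating.

## 3 Problem Statement

**Definition 3.1.** A skeleton is *a.s. terminating* if it terminates with probability 1 for all initial integers $x$ and $n\ge1$ and all admissible schedulers.

***Modular verification.*** Let $W=\mathbf{while}\ G\ \mathbf{do}\ P'\ \mathbf{od}$ be an arbitrary probabilistic loop whose body is a.s. terminating. Let $R$ be an integer expression such that $G$ implies $R\ge0$. A skeleton *abstracts* $W$ if every execution of $W$ can be coupled with an admissibly scheduled execution of the skeleton so that $x\ge R$ at each test of $G$.

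Abstractions can be built from the syntax as follows.

1. Take for $n$ an iteration counter, or a positive program variable with the required update.
2. Replace each assignment by an upper bound $f(n)$ on the change it causes in $R$. Express finitely supported sampling by $\oplus$.
3. Replace each conditional by $\square$.
4. Replace an inner loop by $Q^g$ if it is known to run exactly $g(n)$ rounds, by $Q^{\le g}$ if it runs at most $g(n)$ rounds, and by $Q^*$ otherwise.

The coupling is given by the scheduler that simulates $W$. If the skeleton is a.s. terminating, then so is $W$. Our problem is to decide a.s. termination of skeletons.

## 4 Previous Approaches for Modular Verification

***The FHV-rule.*** The rule of [2] asks that no component of the body increase $R$ in expectation, that some component decrease it, and that an integrability condition hold. In the counterexample of [1], an inner loop runs a fair random walk until it has gained one unit, subject to a time limit that quadruples in each outer iteration. The expected gain is zero, but the probabilities of missing the gain are summable.

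***Descent supermartingales.*** The rule of [1] asks for a function with bounded one-step differences that loses a fixed amount in expectation at every step and is bounded below on entry to the loop. Its soundness proof shows that the loop is entered at step $k$ with probability $e^{-\Omega(k)}$. So the rule cannot apply when long inner loops are followed too often by further iterations (see Section 9).

## 5 Our Modular Approach: A Sound and Complete Proof System

A *judgment* has the form $Q:(m,\nu,\kappa)$, with $m\in\mathbb Q[n]$, $\nu\in\mathbb N_0\cup\{-\infty\}$ and $\kappa\in\mathbb N_0\cup\{\pm\infty\}$. It says that some scheduler for $Q$ changes $x$ with mean $m$ and with variance of order $n^\nu$. The *tag* $\kappa$ records an opportunity to gamble. Informally, the scheduler could gain any amount well below $n^{\kappa/2}$ at a small risk.

In the rules, $J_i=(m_i,\nu_i,\kappa_i)$.

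1. $x:=x+f$ has the judgment $(f,-\infty,-\infty)$.
2. From $Q_1:J_1$ and $Q_2:J_2$ infer $Q_1;Q_2:(m_1+m_2,\ \nu_1\vee\nu_2,\ \kappa_1\vee\kappa_2)$.
3. From $Q_1:J_1$ and $Q_2:J_2$ infer
$$Q_1\oplus_pQ_2:\big(pm_1+(1-p)m_2,\ \ \nu_1\vee\nu_2\vee2\deg(m_1-m_2),\ \ \kappa_1\vee\kappa_2\big).$$
4. From $Q_i:J$, for either $i$, infer $Q_1\,\square\,Q_2:J$.
5. From $Q:J_1$ and $Q:J_2$ infer $Q^g:\big(m_1+(g-1)m_2,\ \nu_1\vee(\nu_2+\deg g),\ \kappa_1\big)$.
6. $Q^*$ has the judgment $(0,-\infty,-\infty)$. Also, from $Q:J$ infer $Q^*:J$.
7. *Bounded gamble.* Given $Q:J_1$ and $Q:J_2$ with $\nu_2\ge0$, let
$$\kappa=\min\{\nu_2+\deg g,\ \ 2\nu_2-2\deg\,(m_1-m_2)^+\}.$$
If $\kappa>\nu_2\vee(\nu_1+\deg g)$, infer $Q^g:(gm_1,\ \nu_1+\deg g,\ \kappa)$.
8. *Unbounded gamble.* Given $Q:J_2$, infer $Q^*:(0,-\infty,\infty)$ if $m_2\succ0$. If $m_2\preceq0$ and $2\deg m_2<\nu_2$, infer $Q^*:(0,-\infty,\ 2\nu_2-2\deg m_2)$.

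The two terms of the minimum in rule 7 describe the two limits on a gamble. The rounds may run out, or the negative drift may overtake the noise.

***Plans.*** A *plan* is a derivation. Each node has finitely many plans. A plan $\pi$ determines a scheduler, which ignores all tags:

- Rule 4 selects a branch.
- Rule 5 uses its first premise in the first round and its second premise afterwards.
- Rule 6 runs zero rounds or one round.
- Rule 7 uses its first premise in all rounds.
- Rule 8 runs zero rounds.

Let $\Delta_\pi$ be the change of $x$ under this scheduler.

**Definition 5.1 (Witnesses).** Let $\lambda$ be the minimum of $(2\deg m+2\iota)\vee(\nu+\iota)$ over all derivable judgments for $P$. A derivable judgment $P:(m,\nu,\kappa)$ is

- a *drift witness* if $m\succeq0$ and $\nu\le2\deg m$;
- a *gamble witness* if $\kappa>\nu\vee2\deg m\vee\lambda$.

The skeleton is *non-increasing* if all derivable judgments for $P$ have $m\preceq0$.

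Informally, $n^{\lambda/2}$ is the least reserve needed to absorb drift and noise while $n$ grows by a constant factor. A skeleton is non-increasing, in particular, if no scheduler makes the expected change of $x$ in $P$ positive.

**Theorem 5.2 (Main theorem).** *Let a skeleton be additive, or multiplicative and non-increasing. It is a.s. terminating if and only if it has no witness. This is decidable in polynomial time.*

The theorem is the combination of Propositions 6.2, 7.5 and 8.2.

**Corollary 5.3 (Optimal modular rule).** *Consider a skeleton as in Theorem 5.2. If it has no witness, every loop that it abstracts is a.s. terminating. If it has a witness, it abstracts a loop whose body always terminates and which is not a.s. terminating.*

*Proof.* The first claim follows from the coupling. The schedulers of Section 6 run polynomially many rounds of each star loop. For the second claim, take the skeleton itself with such bounds imposed. ∎

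***Conventions.*** The letters $c,C$ denote positive constants that may change from line to line. Only finitely many polynomials arise from plans. We take $n$ large enough that each non-zero one has constant sign, has non-decreasing absolute value, and is within constant factors of $n^{\deg}$ in absolute value.

**Lemma 5.4.** *Let $\pi$ derive $(m,\nu,\kappa)$. For large $n$, the variable $\Delta_\pi$ has mean $m$, and its variance is a polynomial $v$ of degree $\nu$. For all real $\theta$ and all $K>0$,*
$$\mathbb E\,e^{\theta(\Delta_\pi-m)}\le e^{C\theta^2v},\tag{1}$$
$$m-Cv/K\le a_K(\Delta_\pi)\le m-c\min\{v/K,\sqrt v\},\qquad u_K(\Delta_\pi)\le m+Cv/K.\tag{2}$$

*Proof.* We use induction on the plan. Means, variances and the exponents in (1) add over independent sums. In rule 3,
$$v=pv_1+(1-p)v_2+p(1-p)(m_1-m_2)^2 .$$
Conditioning on the branch and applying Hoeffding's lemma bounds the left side of (1) by $\exp\big(C\theta^2(v_1\vee v_2)+\theta^2(m_1-m_2)^2/8\big)$. This gives (1) with a larger constant. All contributions to $v$ are non-negative, so $\deg v=\nu$.

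The first and last inequalities in (2) follow from (1). For the middle one, assume $v>0$ and put $X=(m-\Delta_\pi)/\sqrt v$. By (1), $\mathbb EX^4\le C$. Hölder's inequality then gives $\mathbb E|X|\ge c$, and since $X$ is centered, $\mathbb E(X\vee0)^2\ge c$.

From $e^y\ge1+y+(y\vee0)^2/2$ we get $\log\mathbb Ee^{\theta X}\ge c\theta^2$ for $0\le\theta\le1$. By convexity, $\log\mathbb Ee^{\theta X}\ge c\theta$ for $\theta\ge1$. Take $\theta=\sqrt v/K$. ∎

We write $m_\pi$ and $v_\pi$ for the mean and variance of a plan $\pi$.

## 6 Witnesses Refute Almost-Sure Termination

Let $\pi$ derive a gamble witness $(m,\nu,\kappa)$. If $\kappa$ is finite, put $k=\kappa$. Otherwise, let $k\ge1$ be an integer exceeding $\lambda$, $2\deg m$ and all variance degrees in $\pi$. Put $s=s(n)=n^{(k-1)/2}$.

**Lemma 6.1.** *For large $n$, there are a scheduler for $P$ and an event $E$ of constant probability $\omega>0$ such that the change $\Delta$ of $x$ satisfies*
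$$\Delta\ge2sn^{1/10}\,\mathbf 1_E-3sn^{1/20}$$
*with probability $1-O(n^{-1/10})$.*

*Proof.* Trace the tag back to the application of rule 7 or 8 that created it. Let $E$ be the event that the scheduler of $\pi$ reaches this loop during the first round of every enclosing loop. Its probability is a product of branch probabilities. We change the scheduler only in this one execution of the loop.

Put $H=2sn^{1/10}$. Since $\mathbb E\Delta_\pi^2=O(s^2)$, we have $\Delta_\pi\ge-sn^{1/20}$ with probability $1-O(n^{-1/10})$. If rule 8 was used with $\nu_2=-\infty$, each round gains $m_2>0$ surely, and it suffices to run $\lceil H/m_2\rceil$ rounds.

Now assume $\nu_2\ge0$. Let $v_1,v_2$ be the variances of the premises, with $m_1=v_1=0$ for rule 8, and let $d=(m_1-m_2)^+$. The rules and the choice of $k$ give
$$v_2=O(s^2),\qquad d=O\big(v_2/(s\sqrt n)\big).$$
For rule 7 they also give $gv_1=O(s^2)$ and $gv_2=\Omega(s^2n)$. Hence $h=\lceil s^2\sqrt n/v_2\rceil$ rounds are available, and $hd=O(s)$.

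Run the plan of $J_2$, and let $S_i$ be the sum of its first $i$ centered increments. Stop at the first round $\tau$ with $S_\tau\notin(-sn^{1/5},H)$, or at $\tau=h$. Then use the plan of $J_1$ in the remaining rounds, or leave the star loop.

By (1), the largest absolute value among $h$ centered increments has second moment $O(s^2\log n)$. Wald's identities therefore give
$$\mathbb P(\tau=h)\le\frac{\mathbb ES_\tau^2}{hv_2}=O\Big(\frac{s^2n^{2/5}}{s^2n^{1/2}}\Big),\qquad
\mathbb P(S_\tau\le-sn^{1/5})\le\frac{\mathbb E(S_\tau\vee0)}{sn^{1/5}}=O\Big(\frac{H}{sn^{1/5}}\Big).$$
So $S_\tau\ge H$ with probability $1-O(n^{-1/10})$.

Couple this run with a run of $\pi$ by replacing the first $\tau$ rounds of the loop. Then
$$\Delta=\Delta_\pi+\mathbf 1_E\big(S_\tau+\tau(m_2-m_1)-S'\big),$$
where $S'$ is the centered sum of the replaced increments. These increments are independent of $\tau$, so $\mathbb E(S')^2=O(s^2)$. Thus $S'\le sn^{1/20}$ with probability $1-O(n^{-1/10})$. Finally, $\tau(m_2-m_1)\ge-hd\ge-sn^{1/20}$. ∎

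**Proposition 6.2.** *A skeleton as in Theorem 5.2 that has a witness is not a.s. terminating.*

*Proof.* Ignore the guard. We give a scheduler, independent of the initial value $x_0$, under which the values of $x-x_0$ at the guard are a.s. bounded below. For large $x_0$, the guard then holds forever with positive probability.

*Drift witness.* Use its plan in every iteration, starting from a large $n$. If $m=0$, then $v=0$ and $x$ is constant. If $m\succ0$, the skeleton is additive. The accumulated mean has order $nm(n)$, and $\sum_nv(n)/(nm(n))^2<\infty$. Kolmogorov's strong law gives $x\to\infty$ a.s.

*Gamble witness.* Let $\varepsilon=1/(100k)$, and put $b=2$ in the additive case. Start from a large $n$ and divide the iterations into consecutive blocks. The block that starts at $n=N$ consists of the iterations with $N\le n<N^{1+\varepsilon}$.

In the first $\lfloor\varepsilon\log_bN\rfloor$ iterations of a block, use Lemma 6.1. In the others, use a plan that attains $\lambda$. Since $\lambda\le k-1$, the latter iterations have total absolute mean and total standard deviation $O(s(N)N^{1/200}\log N)$.

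Except with probability $O(N^{-c})$, all of the following hold in the block:

- the bound of Lemma 6.1 holds each time the lemma is used;
- the event $E$ occurs at least once;
- the partial sums of the other iterations stay above $-s(N)N^{1/20}$, by Kolmogorov's inequality.

In that case, for large $N$, all partial sums of the block are at least $-s(N)N^{1/15}$, and its total is at least $s(N)N^{1/10}$. By the Borel–Cantelli lemma, this a.s. holds for all but finitely many blocks.

The next block starts at some $N'\le bN^{1+\varepsilon}$, and $s(N')N'^{1/15}=o(s(N)N^{1/10})$. So the gain of each late block covers the temporary losses of the next one. ∎

## 7 Absence of Witnesses Proves Almost-Sure Termination

Throughout this section, the skeleton is as in Theorem 5.2 and has no witness. This has three immediate consequences.

- We have $\lambda\ge\iota$, since $\lambda=-\infty$ would give a drift witness. Put $L=L(n)=n^{\lambda/2}$.
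- No tag is infinite, since every tag can be propagated to $P$. By rule 8, all plans for the body of a star loop have $m\preceq0$.
- Every plan for $P$ with $m\succ0$ has $\nu\ge2\deg m+1$. Hence all plans $\pi$ for $P$ satisfy
$$m_\pi\le C\sqrt{v_\pi/n}.\tag{3}$$

The difficulty is that $x$ may fall far below zero during an iteration and recover before the guard is tested. We measure deficits with a risk-averse potential and show that a deficit is fatal with constant probability. A scheduler can respond to a deficit by raising the stakes. We then raise the scale of the potential, and show that this happens only a bounded number of times.

### 7.1 Potentials

Fix a large $n$ and a scale $K$. Let $A_K(Q)$ be the maximum of $a_K(\Delta_\pi)$ over the plans $\pi$ for $Q$. It is continuous and non-decreasing in $K$. It equals $f$ on $x:=x+f$, adds over sequential composition, and is the maximum over $\square$. Moreover,
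$$A_K(Q^g)=gA_K(Q),\qquad A_K(Q^*)=0\ge A_K(Q),$$
$$e^{-A_K(Q_1\oplus_pQ_2)/K}=p\,e^{-A_K(Q_1)/K}+(1-p)\,e^{-A_K(Q_2)/K}.$$
We fix optimal plans $\sigma_Q$, each assembled from the optimal plans of the children of $Q$. They run zero rounds of star loops.

A *configuration* $(x,\mathcal R)$ consists of $x$ and the list $\mathcal R$ of what remains of the current iteration. Each item of the list is a node, or a number $i\le g(n)$ of outstanding rounds of a node $B^g$. An item of the second kind has value $iA_K(B)$. The length of the list is bounded in terms of $P$. Let $A_K(\mathcal R)$ be the sum of the values, and define the *potential*
$$Z_K=x+A_K(\mathcal R).$$

A choice that enters a child $Q'$ of a node $Q$ has *regret* $A_K(Q)-A_K(Q')\ge0$. Leaving a star loop has regret $0$. Deterministic steps preserve $Z_K$, a choice lowers it by its regret, and a coin toss preserves the expectation of $e^{-Z_K/K}$.

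Let $p_0\in(0,1)$ be a lower bound on all branch probabilities. Consider a positive process $Y$ that is unchanged by deterministic steps, does not decrease at choices, and is preserved in expectation by coin tosses. If $Y\le y$ before an a.s. finite stopping time $\tau$, then
$$\mathbb E\min\{Y_\tau,\ y/p_0\}\ge\min\{Y_0,\ y/p_0\}.\tag{4}$$
Indeed, a coin toss multiplies $Y$ by at most $1/p_0$, so the truncated and stopped process is a bounded submartingale.

***Open nodes.*** Given $\beta\ge1$, a choice is *cheap* if its regret is at most $\beta K$, and *expensive* otherwise. A node is *open* if all choices on the path from $P$ to it in the syntax tree are cheap. A configuration is open if all its items are. Only an expensive choice can destroy openness.

In Lemmas 7.1–7.3 we assume that $K\ge L/\beta$ and that $n$ is large. **The constants and the threshold for $n$ depend only on the skeleton and on $\beta$.**

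**Lemma 7.1.** *Let $Q$ be open, let $\rho$ be a plan for $Q$, and put $y=m_\rho-A_K(Q)$.*

*(a) The plan $\rho$ extends to a plan $\hat\rho$ for $P$, with at least the same tag, such that*
$$m_{\hat\rho}=\omega y+O(K),\qquad\sqrt{v_{\hat\rho}}=O(K+|y|+\sqrt{v_\rho}).$$
*Here $\omega\in(0,1]$ depends only on $Q$.*

*(b) $y\le O(K+\sqrt{v_\rho/n})$.*

*(c) The plan $\sigma_Q$ has variance $O(K^2)$ and mean $A_K(Q)+O(K)$. If $Q=Q_1\oplus_pQ_2$, then $A_K(Q_i)=A_K(Q)+O(K)$ for both $i$.*

*(d) $A_{K'}(Q)\le A_K(Q)+O(K')$ for all $K'\ge K$.*

*Proof.* We first show that, at any node, (a) implies the other claims.

For (b), we may assume $y>0$. Applying (3) to $\hat\rho$ gives $\omega y\le O(K)+O((y+\sqrt{v_\rho})/\sqrt n)$. For large $n$, the term in $y$ on the right can be absorbed on the left.

Next, $\min\{v/K',\sqrt v\}\ge\sqrt v-K'$. So (2) and (b) give, for large $n$ and all $K'\ge K$,
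$$a_{K'}(\Delta_\rho)\le A_K(Q)+O(K')-c\sqrt{v_\rho}.\tag{5}$$
This proves (d). Taking $K'=K$ and $\rho=\sigma_Q$ bounds the variance of $\sigma_Q$, and (2) then bounds its mean. At a probabilistic branch, the variance formula shows that $\sigma_{Q_1}$ and $\sigma_{Q_2}$ have variance $O(K^2)$ and means within $O(K)$ of each other. Another use of (2) completes (c).

We now prove (a) from the root downwards. At the root we take $\hat\rho=\rho$, so it suffices to show $A_K(P)=O(K)$. The upper bound follows from (2) and (3) in the same way as (5). A plan attaining $\lambda$ has $|m|+\sqrt v=O(L)=O(K)$, so (2) gives the lower bound.

Suppose that the lemma holds at $Q$, and let $Q'$ be an open child. Given a plan $\rho'$ for $Q'$, put $y'=m_{\rho'}-A_K(Q')$. Extend $\rho'$ to a plan $\rho$ for $Q$ by one of rules 2–6. Use the optimal plan for the other premise, if there is one, and make $\rho'$ the first premise in rule 5. Then
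$$m_\rho-A_K(Q)=\omega'y'+O(K),\qquad\sqrt{v_\rho}=O(K+|y'|+\sqrt{v_{\rho'}}),$$
where $\omega'$ is the branch probability for rule 3 and is $1$ otherwise. The reason depends on the rule.

- For rules 4 and 6, the choice is cheap.
- For rules 2 and 5, the added part has variance $O(K^2)$ by (c). By (2), its mean is within $O(K)$ of its $A_K$-value.
- For rule 3, claim (c) and its proof show that the other branch has variance $O(K^2)$ and mean $A_K(Q)+O(K)$, and that $A_K(Q')=A_K(Q)+O(K)$.

Applying (a) at $Q$ to $\rho$ proves (a) at $Q'$. ∎

### 7.2 Deficits Are Fatal with Constant Probability

For $\eta\ge1$, let $U(Q)$ be the maximum of $u_{\eta K}(\Delta_\pi)$ over the plans for $Q$ whose schedulers make only cheap choices. It satisfies the risk-seeking form of the recursion for $A_K$, with maxima restricted to cheap choices. For a star loop, $U(B^*)$ is $U(B)\vee0$ if entry is cheap and $0$ otherwise.

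We fix optimal plans $\rho_Q$ for $U$, again assembled recursively. The choices of $\sigma_Q$ have regret zero, so
$$A_K(Q)\le m_{\sigma_Q}\le U(Q)\le m_{\rho_Q}+Cv_{\rho_Q}/(\eta K).\tag{6}$$

**Lemma 7.2.** *There is an $\eta$, depending only on the skeleton and $\beta$, such that $U(Q)=A_K(Q)+O(K)$ for all open $Q$, and $U(B)\le0$ for every open body $B$ of a star loop.*

*Proof.* We prove the following claim from the leaves upwards. For each node $Q$ there are constants $\eta_Q$ and $C_Q$ such that $v_{\rho_Q}\le C_QK^2$ whenever $Q$ is open and $\eta\ge\eta_Q$. By (6) and Lemma 7.1(b), the claim implies that $m_{\rho_Q}$ and $U(Q)$ are both $A_K(Q)+O(K)$, uniformly in $\eta\ge\eta_Q$.

The claim is immediate for assignments, sequential composition and $\square$. For $\oplus_p$, the induction hypothesis and Lemma 7.1(c) put the means of the two branches within $O(K)$ of each other, which suffices.

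Let $Q=B^g$, and write $\sigma=\sigma_B$ and $\rho=\rho_B$. We will choose $\eta_Q\ge\eta_B$. Suppose that $gv_\rho\ge\eta_Q^2K^2$ for some $n$, $K$ and $\eta\ge\eta_Q$. By (6),
$$m_\sigma-m_\rho\le Cv_\rho/(\eta_QK).$$
Let $\kappa$ be the exponent in rule 7 for the premises $\sigma$ and $\rho$. These two inequalities give, at this value of $n$,
$$n^\kappa\ge c\,\eta_Q^2K^2.\tag{7}$$
On the other hand, $n^{\deg v_\rho}$, $n^{\deg(gv_\sigma)}$ and $n^\lambda$ are all $O(K^2)$. This follows from the induction hypothesis, Lemma 7.1(c) and $L\le\beta K$, respectively. None of these constants depends on $\eta_Q$. So if $\eta_Q$ is large, $\kappa$ exceeds all three exponents, and rule 7 applies.

The resulting plan has the mean and variance of $\sigma_Q$. By Lemma 7.1(a,c), it extends to a plan for $P$ with tag at least $\kappa$ and with $m^2+v=O(K^2)$. For large $\eta_Q$, inequality (7) makes this a gamble witness, a contradiction. Hence the claim holds with $C_Q=\eta_Q^2$.

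Finally, let $Q=B^*$ with $B$ open, and suppose $U(B)>0$. For $\rho=\rho_B$ we know that $m_\rho\le0$, so (6) gives $v_\rho>0$ and $|m_\rho|\le Cv_\rho/(\eta_QK)$. Thus $\kappa=2\deg v_\rho-2\deg m_\rho$ satisfies (7). The same argument, with rule 8, produces a gamble witness. Hence $U(B)\le0$. Whether or not $B$ is open, $\rho_Q$ can therefore be taken to run zero rounds.

Take $\eta$ to be the largest of the $\eta_Q$. ∎

The bounds of Lemmas 7.1(d) and 7.2 extend to open lists by summation. For outstanding rounds, note that $A_{K'}(B)-A_K(B)$ and $U(B)-A_K(B)$ are non-negative, so $i\le g$ rounds contribute no more than $g$ rounds.

**Lemma 7.3.** *There is a constant $c>0$ such that, under every admissible scheduler, the current iteration ends with $x<0$ with probability at least $c$ from*

*(i) every open configuration with $Z_K\le-K$;*

*(ii) every configuration obtained by one expensive choice from an open configuration with $Z_K\le(\beta-1)K$.*

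*Proof.* We use induction on the number $j$ of nodes that are not open, for all $\beta$ simultaneously. At each $j$ we prove (ii) first. For $j=0$ it is vacuous. Since $j$ is bounded by the size of $P$, the final constants are uniform.

*Proof of (ii).* Let the choice lead from $(x,\mathcal R)$ to $(x,\mathcal R')$. Then $x+A_K(\mathcal R')\le-K$. By continuity and monotonicity, there is a $K'\ge K$ with
$$x+A_{K'}(\mathcal R')=-K'.$$
Lemma 7.1(d) gives $x+A_{K'}(\mathcal R)\le O(K')$. So the choice just made has regret $O(K')$ at scale $K'$.

A previously cheap choice, from an open node $Q$ to its child $Q'$, now has regret
$$A_{K'}(Q)-A_{K'}(Q')\le A_K(Q)+O(K')-A_K(Q')=O(K').$$
Hence there is a $\beta'\ge\beta$, depending only on $\beta$ and the skeleton, such that all previously open nodes and the newly entered node are open for $(\beta',K')$. Also $K'\ge L/\beta'$. So $(x,\mathcal R')$ falls under (i) for $(\beta',K')$ with a smaller $j$, and the induction hypothesis applies.

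*Proof of (i).* By Lemma 7.2, open lists satisfy $A_K(\mathcal R)\le U(\mathcal R)\le A_K(\mathcal R)+CK$. Put $t=C+\eta$.

First suppose that $Z_K\le-tK$. Consider
$$V=\exp\big((x+U(\mathcal R))/(\eta K)\big),$$
frozen at the end of the iteration or just before the first expensive choice. It is a non-negative supermartingale, by the recursion for $U$ and, at star loops, by Lemma 7.2. It starts at a value at most $1/e$, and $Z_K\ge0$ implies $V\ge1$.

By Ville's inequality, with probability at least $1/2$ the potential stays negative until $V$ is frozen. In that event, either the iteration ends with $x=Z_K<0$, or (ii) applies. This proves (i) when $Z_K\le-tK$.

In general, stop as soon as $Z_K\ge0$, or $Z_K\le-tK$, or an expensive choice has been made, or the iteration ends. Applying (4) to $Y=e^{-Z_K/K}$ with $y=e^t$ gives
$$e\le1+(e^t/p_0)\,\mathbb P(Z_K<0\text{ at the stopping time}).$$
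So this probability is bounded below by a positive constant. On this event, the iteration has ended with $x<0$, or (ii) applies, or the case already treated applies. ∎

### 7.3 The Outer Loop

We now use a single scale $M$ for many iterations. Given an initial value $n_0$ of the parameter, let $\Gamma_n$ be the sum of $A_M(P)$ over the iterations with parameter between $n_0$ and $n$ inclusive.

**Lemma 7.4.** *There are constants $C_1\ge0$ and $\beta_0\ge1$ with the following property. For every large $n_0$ and every $x_0$, there are a scale $M\ge x_0\vee1$ and a parameter value $N\ge n_0$ such that*
$$L(N)\le\beta_0M,\qquad\Gamma_n\le C_1M\ \text{ for all }n,\qquad\Gamma_N\le-3M.$$

*Proof.* *Additive case.* Fix a plan for $P$ with mean $m$ and variance $v$. If $a_M>0$ at a large $n$, then $m\succ0$ and so $v\ge cnm^2$. By (2), we must then have $m>cv/M$, and therefore $nm(n)\le CM$.

Let $n_*$ be the largest $n$ with $a_M>0$, if there is one. Since $a_M\le m$ and $m$ is non-decreasing, the positive values of $a_M$ sum to at most $n_*m(n_*)\le CM$. Summing over the finitely many plans shows that the positive terms of $\Gamma$ total at most $C_1M$, for every $M$.

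Now put $M=L(N)/\beta_0$ and let $N/2\le n\le N$. By the definition of $\lambda$ and by (3), each plan for $P$ is of one of two types.

- It has $m\prec0$ and $2\deg(nm)\ge\lambda$. Then $a_M\le m\le-cL(N)/N$.
- It has $\deg(nv)\ge\lambda$. Then $\sqrt{nv}\ge cL(N)=c\beta_0M$. For large $\beta_0$ and $N$, inequalities (2) and (3) give
$$a_M\le\sqrt{v/n}\,\Big(C-c\min\{\sqrt{nv}/M,\ \sqrt n\}\Big)\le-\sqrt{v/n}\le-cL(N)/N.$$

The final constant does not depend on $\beta_0$. For large $N\ge2n_0$ we obtain $\Gamma_N\le C_1M-c\beta_0M/2$. Fix $\beta_0$ so that this is at most $-3M$. Since $\lambda\ge1$, taking $N$ large also gives $M\ge x_0\vee1$.

*Multiplicative case.* All terms of $\Gamma$ are non-positive, so $C_1=0$ works. Every plan for $P$ has $m\le-cL$, or has $m\le0$ and $v\ge cL^2$. By (2), $A_M(P)\le-c\min\{L,L^2/M\}$.

If $\lambda=0$, take $M=x_0\vee1$ and sufficiently many iterations. If $\lambda\ge1$, take $N$ large and $M=L(N)/\beta_0$. The last term alone is then at most $-c\beta_0M$, which suffices for large $\beta_0$. ∎

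**Proposition 7.5.** *A skeleton as in Theorem 5.2 that has no witness is a.s. terminating.*

*Proof.* Put $t=C_1+3$ and $\beta=\beta_0\vee(t+1)$. Start from any $x_0\ge0$ and any large $n_0$, under any admissible scheduler. Take $M$ and $N$ from Lemma 7.4. Then $M\ge L(n)/\beta$ for all $n\le N$.

During the iteration with parameter $n$, define
$$Y=\exp\big((\Gamma_n-Z_M)/M\big).$$
At the start of a new iteration, $\Gamma_n$ and $Z_M$ change by the same amount, so $Y$ is unchanged. Initially $Y=e^{-x_0/M}\ge e^{-1}$. Stop at the first of the following events:

1. $Z_M\ge tM$;
2. iteration $N$ ends with $x\ge0$;
3. some iteration ends with $x<0$;
4. $Z_M\le-M$.

Before stopping we have $Y\le e^{C_1+1}$, and in cases 1 and 2 we have $Y\le e^{-3}$. By (4), cases 3 and 4 together have probability at least $p_0e^{-C_1-1}(e^{-1}-e^{-3})$.

An expensive choice triggers case 4 at once, because $\beta\ge t+1$. So all configurations before stopping are open, and in case 4 one of the two parts of Lemma 7.3 applies. Hence the skeleton terminates with probability at least some $c_*>0$ that is independent of $x_0$, of the large value $n_0$, and of the scheduler.

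Now take arbitrary initial values. At the start of every sufficiently late iteration, the conditional probability of non-termination is at most $1-c_*$. By Lévy's zero–one law, non-termination has probability zero. ∎

## 8 The Algorithm for Finding Witnesses

There may be exponentially many judgments. The algorithm keeps only a small table of them at each node.

1. *Tables.* Process the nodes from the leaves upwards, applying all rules to the entries in the tables of the children.
2. *Pruning.* For each pair $(\nu,\kappa)$, keep only the conclusion with the $\succ$-largest mean.
3. *Decision.* Compute $\lambda$ from the table of $P$, and search that table for a witness.

Pruning needs justification, since a larger mean can change a variance in rule 3 and a tag in rule 7. Say that $(m',\nu',\kappa')$ *dominates* $(m,\nu,\kappa)$ if $\delta=m'-m\succeq0$ and, with $D=2\deg\delta$,
$$\nu\vee D=\nu'\vee D,\qquad\kappa\le\kappa'\vee D.$$
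This relation is transitive, because leading terms of polynomials $\succeq0$ do not cancel.

**Lemma 8.1.** *Every derivable judgment for a node is dominated by an entry in its table.*

*Proof.* A pruned conclusion is dominated by the one that is kept. By induction and transitivity, it suffices to show the following. If the premises $J_i$ of a rule are replaced by dominating judgments $J_i'$, then some rule derives from the $J_i'$ a judgment that dominates the old conclusion. Let $\delta_i$ and $D_i$ refer to the pair $J_i',J_i$.

For rules 1–6, use the same rule. The value $D$ of the conclusion is $D_1\vee D_2$ in rules 2 and 3, and $D_1\vee(D_2+2\deg g)$ in rule 5. In rule 3, the difference $m_1-m_2$ changes by a polynomial of degree at most $D/2$. The required relations follow.

For rule 7, put $\gamma=\deg g$ and $d=(m_1-m_2)^+$. The definition of $\kappa$ and the side condition give
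$$\gamma\ge1,\qquad2\deg d\le2\nu_2-\kappa<\nu_2,\qquad\nu_1+\gamma<\kappa\le\nu_2+\gamma.$$

- *Case $D_1+2\gamma\ge\kappa$.* Apply rule 5 with $J_1'$ as both premises. Then $D=D_1+2\gamma\ge\kappa$, and the conclusion dominates.
- *Case $\nu_2'<\nu_2$.* Then $D_2\ge\nu_2>2\deg d$. So $m_2'-m_1\succeq\delta_2-d\succ0$, and its degree is at least $\nu_2/2$. Apply rule 5 with $J_2'$ as both premises. Then $D\ge\nu_2+2\gamma$, which exceeds $\kappa$ and the variance degrees of both conclusions.
- *Remaining case.* Here $\nu_2'\ge\nu_2$ and $D_1<\kappa-2\gamma\le2\nu_2-\kappa$. The new difference $d'=(m_1'-m_2')^+$ satisfies $d'\preceq d+\delta_1$, so $2\deg d'\le2\nu_2-\kappa<\nu_2'$. Hence the new tag $\kappa'$ satisfies $\kappa'\ge\kappa$ and $\kappa'>\nu_2'$. Also $\nu_1'+\gamma\le(\nu_1\vee D_1)+\gamma<\kappa$. So rule 7 applies, and its conclusion dominates.

For rule 8, if $m_2'\succ0$ then the new tag is infinite. Otherwise $0\preceq\delta_2\preceq-m_2$, so $D_2<\nu_2$. Then $\nu_2'=\nu_2$ and $\deg m_2'\le\deg m_2$, and rule 8 yields a tag that is at least as large. ∎

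**Proposition 8.2.** *The algorithm decides the existence of a witness in polynomial time.*

*Proof.* All table entries are derivable. A judgment that dominates a drift witness is a drift witness, so the algorithm finds one if one exists.

Suppose that none exists, and let a derivable $(m',\nu',\kappa')$ dominate $(m,\nu,\kappa)$ at $P$. Then $D<\nu$ or $D\le2\deg m$. Otherwise we would have $m'\succ0$ and $2\deg m'=D\ge\nu'$, a drift witness. Therefore
$$2\deg m'\le2\deg m\vee(\nu-1),\qquad\nu'\le\nu\vee2\deg m.$$
It follows that the table attains $\lambda$. If the dominated judgment is a gamble witness, then $D<\kappa$ and so $\kappa'\ge\kappa$. The dominating judgment is then a gamble witness too.

Let $\ell$ be one plus the sum of the degrees of the non-zero polynomials in $P$. By induction, $\deg m\le\ell$, $\nu\le2\ell$, and finite tags are at most $4\ell$. So each table has $O(\ell^2)$ entries.

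The product of the denominators of the branch probabilities is a common denominator for all means. A bound on the sum of the absolute values of their coefficients grows at most additively at binary nodes, and by a factor $\|g\|_1+2$ at $Q^g$. So all numbers have polynomially many bits. ∎

By Lemma 8.1, the table of $P$ also shows whether the skeleton is non-increasing.

**Remark 8.3 (Loop indices).** The problem becomes undecidable if increments may depend on the indices of inner loops. Given an integer polynomial $q$, let nested loops range over $0\le i_1,\dots,i_k\le n$ and run $(x:=x+1-q(i_1,\dots,i_k)^2)\,\square\,\mathbf{skip}$. After these loops, run $x:=x-1$ and $n:=n+1$. This program terminates from all initial values exactly when $q$ has no root in $\mathbb N_0^k$, which is undecidable [20].

## 9 Results on Example Programs

Let $r$ be $(x:=x+1)\oplus_{1/2}(x:=x-1)$, and let $\mathit{dec}$ be $x:=x-1$. The following entries were computed by hand, for $j,k\ge1$.

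| | Body | $\mathrm{next}(n)$ | Decisive judgment | $\lambda$ | A.s. terminating |
|---|---|---|---|---|---|
| 1 | $r^{\le n+1};\mathit{dec}$ | $4n$ | $(-1,-\infty,1)$ | $0$ | no |
| 2 | $r^{n+1};\mathit{dec}$ | $2n$ | $(-1,1,-\infty)$ | $1$ | yes |
| 3 | $r^{\le n^k};\mathit{dec}$ | $n+1$ | $(-1,-\infty,k)$ | $2$ | iff $k\le2$ |
| 4 | $r^{n^k};\ x:=x+n^j$ | $n+1$ | $(n^j,k,-\infty)$ | $(2j+2)\vee(k+1)$ | iff $k>2j$ |
| 5 | $r^{\le n^k};\ r^{n^j}$ | $n+1$ | $(0,j,k)$ | $j+1$ | iff $k\le j+1$ |
| 6 | $(\mathbf{skip}\,\square\,(x:=x-n^j;r^{\le n^k}));\mathit{dec}$ | $n+1$ | $(-n^j-1,-\infty,k)$ | $2$ | iff $k\le2j$ |

Row 1 is the skeleton of the counterexample in [1]. Row 3 is the example from the introduction. It shows that cubic growth already defeats the FHV-rule, while quadratic growth does not for this body. Row 4 contains terminating loops whose variant increases in expectation.

Programs 1–3 of [1], with a positive initial value of the doubling variable, have multiplicative skeletons with negative means and no choices. So they have no witness.

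Row 2 is Program 1 of [1] with a fair coin. It has no DSM of any form. Indeed, each iteration avoids decreasing $x$ with probability at least $1/4$. So the loop is still entered after $2^i$ steps with probability at least $4^{-i}$, which contradicts the bound recalled in Section 4.

## 10 Related Works

***Supermartingale-based approaches.*** The closest work is that of Huang et al. [1]. Their counterexample is the prototype of our gamble rule, and admissibility is their assumption on the loop body. The need for new techniques for nested loops was also noted in [3].

Lexicographic ranking supermartingales [4] have since been extended to allow negative values [5, 6, 7]. The lazy certificates of [6] require a negative component to stay negative while it remains relevant, whereas our variant may recover freely. These methods give sufficient conditions for general programs and can use guards and invariants that a skeleton discards. Our rule does not subsume them, or DSMs, on general programs.

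***Proof-rule-based approaches.*** McIver et al. [8] give an expressive rule for a.s. termination, and Majumdar and Sathiyanarayana [9] give relatively complete rules. These rules require a certificate to be supplied. Our completeness result concerns a smaller class and comes with a decision procedure.

***Decision procedures.*** Qualitative or asymptotic termination questions are decidable for solvency games [10], one-counter MDPs [11], classes of probabilistic vector addition systems [13] and constant probability programs [14]. All of these have constant increments. Baier et al. [12] identify gambling end components in finite integer-weighted MDPs. Our tags can be viewed as a quantitative form of that notion for limited time and growing stakes.

Meyer and Giesl [15] decide finite expected runtime for single loops with two commuting diagonalizable updates. Winkler and Kovács [16] give sufficient conditions for finite expected runtime of polynomial random walks, and they also compare the degrees of mean and variance. Their walks correspond to additive skeletons without inner loops or choices. We know of no earlier decision procedure that covers non-determinism together with inner loops whose bounds grow.

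***Techniques.*** The recursion for $A_K$ comes from risk-sensitive control [17]. The supermartingale $V$ in Lemma 7.3 is the device behind Lundberg's inequality [21], and Lemma 6.1 is a gambler's ruin estimate. What we add are the characterization by witnesses, the change of scale in Lemma 7.3, and the domination argument.

## 11 Conclusion

We characterized a.s. termination of additive skeletons and of non-increasing multiplicative skeletons. Such a skeleton can diverge only if a non-negative drift dominates the noise, or if an inner loop offers a gamble that exceeds the running costs. Both conditions can be detected compositionally in polynomial time. We leave open multiplicative skeletons with positive drift, guards that involve several accumulators, and branching probabilities that depend on $n$.
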